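# Treatment recommendation under a smooth contrast function: how much must be known about the covariate density?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a randomised trial with $n$ patients, bounded outcomes and a fixed number $p\ge2$ of covariates. The contrast function has Hölder smoothness $s>1$ and crosses zero transversally along a hyperplane, but need not be a function of a single index. The covariate density is bounded above and below and has Hölder smoothness $\gamma\ge0$. Records without outcomes may raise the number of observed covariate vectors to $n^\nu$, $\nu\ge1$. We prove that the minimax regret has order $n^{-2s/(2s+1)}$, the order for a known density, if and only if
$$(2s+1)\nu+\frac{(p+2)\gamma}{s-1}\ge p .$$
Otherwise it is larger by a power of $n$. Below this threshold we find the exact exponent when $\gamma=0$ or $\nu\gamma(3+2\gamma)\ge2(s-1)$; for the remaining small values of $\gamma$ our two bounds need not agree. We prove corresponding results for curved boundaries that are at least as smooth as the contrast. Under a single-index contrast, the optimal rate is attained in probability with neither a smooth density nor additional records.

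**Keywords:** Kernel weighting; maximum score; minimax regret; personalised medicine; semi-supervised learning

## 1. Introduction

When patients respond differently to two treatments, the best assignment is given by the sign of the contrast function, the difference between the two conditional mean outcomes. A rule can therefore be learned without a model for the outcome. A basic question is how accurately this can be done, and what else must be assumed.

Direct methods fall roughly into two groups. The first restricts only the decision boundary. It includes the maximum score estimator (Manski, 1975) and empirical welfare maximisation (Kitagawa & Tetenov, 2018). For a linear boundary, these methods estimate the coefficients at the rate $n^{-1/3}$ (Kim & Pollard, 1990).

The second group also uses smoothness. Horowitz (1992, 1993) obtained the optimal rate $n^{-s/(2s+1)}$ when, in the direction of the index, the response has $s$ derivatives and the covariate density has $s-1$. See also Chen and Zhang (2015) and Feng, Ning, and Zhao (2022). Xiong, Yu, and Shao (2017) state the rate $n^{-2/5}$ for a kernel-weighted estimating equation. They list no assumption on derivatives of the density, but they require a single-index contrast. Chen, Gao, and Wen (2025) reach Horowitz's rate with a bounded density when $s$ exceeds the dimension; see also Chen and Gao (2026). Thus a smooth density, a single index and a low dimension each lead to the fast rate. These results do not say what is necessary.

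We answer this question for a contrast that is smooth in all covariates. With a linear boundary and no data outside the trial, Horowitz's rate is attainable exactly when the density has smoothness
$$\gamma\ge\frac{(s-1)(p-2s-1)}{p+2}.$$
This is always less than $s-1$, and it is a real restriction as soon as $p>2s+1$. Covariate records without outcomes can replace smoothness, and we find the exact rate of exchange. They help even though the optimal rule does not depend on the density and the model places no link between the density and the contrast. The semi-supervised examples of Göpfert et al. (2019), by comparison, rely on such a link.

Several ingredients have earlier sources. Kernel weighting around the current boundary is taken from Xiong et al. (2017). Multilinear bias corrections, and priors that perturb a density together with a regression function, go back to Robins, Li, Tchetgen, and van der Vaart (2008) and Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009). Aronow and Lopatto (2026) and Hou and Li (2026) study rough designs for variance estimation and for pointwise treatment effects. We also use determinant weights (Dereziński & Mahoney, 2019) and stochastic approximation (Robbins & Monro, 1951).

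Section 2 gives the model and a preliminary factorisation. Section 3 describes the estimator and states the results. Section 4 works through examples. The proofs of the main results are in the Appendix.

## 2. Model and preliminaries

A treatment $A\in\{0,1\}$ is assigned independently of the covariate $Z$, with known probability $P(A=1)=\pi\in(0,1)$. The outcome satisfies $|Y|\le1$. We write $z=(u,t)\in[0,1]^m\times[-1,1]$, where $m=p-1\ge1$, and let $f$ be the density of $Z$. The contrast function is
$$\Delta(z)=E(Y\mid A=1,Z=z)-E(Y\mid A=0,Z=z)=E(\tilde Y\mid Z=z),$$
where $\tilde Y=Y(A-\pi)/\{\pi(1-\pi)\}$. We observe $n$ independent copies of $(Y,A,Z)$ and $N-n$ further independent copies of $Z$. Here $N=\lceil n^\nu\rceil$ with $\nu\ge1$, so that $\nu=1$ means that only the trial is available.

For $x>0$, the Hölder norm $\|F\|_x$ is the maximum of the sup norms of the derivatives of $F$ of order less than $x$ and the Hölder constants, with exponent $x+1-\lceil x\rceil$, of its derivatives of order $\lceil x\rceil-1$. We let $\|F\|_0$ be the sup norm. Fix $s>1$, $q\in[s,\infty]$, $\gamma\ge0$, $L>1$ and $0<\kappa<1$, and assume the following.

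- **(C1)** $\|\Delta\|_s\le L$, and $\Delta(u,t)\{t-\tau(u)\}\ge\kappa\{t-\tau(u)\}^2$ for some function $\tau$ with $|\tau|\le1/2$.
- **(C2)** If $q=\infty$, then $\tau$ is affine. If $q<\infty$, then $\|\tau\|_q\le L$.
- **(C3)** $1/4\le f\le1$ and $\|f\|_\gamma\le L$.

We make three remarks.

1. The main effect of $Z$ on $Y$ is unrestricted.
2. The single-index model is the special case $q=\infty$, $\Delta(z)=g\{t-\tau(u)\}$. Under (C1) alone, the slope of the contrast may vary along the boundary.
3. Unlike Horowitz (1992), we assume smoothness in all directions. Neither set of assumptions contains the other.

The optimal rule is $\mathcal D^*(z)=I\{t>\tau(u)\}$. The regret of a rule $\mathcal D$ is its loss in mean outcome,
$$R(\mathcal D)=\int|\Delta|\,I(\mathcal D\ne\mathcal D^*)\,f .$$
Let $\mathcal R_n=\inf\sup E\,R(\hat{\mathcal D})$, where the infimum is over all data-dependent rules, possibly randomised, and the supremum is over all distributions satisfying (C1)–(C3). The symbols $c$ and $C$ denote positive constants that do not depend on $n$ or on the distribution. Put
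$$\sigma=s-1,\qquad \iota=m/q,$$
with $\iota=0$ for a linear boundary.

**Lemma 2.1.** *Under (C1)–(C3), $\Delta(z)=\{t-\tau(u)\}a(z)$, where $a\ge\kappa$ and $\|a\|_\sigma\le C$. The rule $I\{t>\hat\tau(u)\}$ has regret at most $C\int(\hat\tau-\tau)^2du$.*

*Proof.* By continuity, $\Delta$ vanishes on the boundary. Take
$$a(u,t)=\int_0^1\partial_t\Delta\big(u,\tau(u)+x\{t-\tau(u)\}\big)\,dx .$$
The norm bound follows from the chain rule and $q\ge s$, and $a\ge\kappa$ follows from (C1). The regret bound follows by integrating $|\Delta|\le C|t-\tau(u)|$ between the two graphs. □

## 3. Methodology and theory

We first define the exponents. Let
$$\mathsf E(c_1,c_2)=\frac{c_1+c_2}{1+(2+\iota)c_1}.$$
This function balances bias against variance: if $h_0=n^{-1+(2+\iota)e}$, then
$$h_0^{c_1}n^{-c_2}\le n^{-e}\iff e\le\mathsf E(c_1,c_2),\tag{1}$$
with equality on one side exactly when there is equality on the other. For integers $k\ge1$, put $\sigma_k=\sigma+(k-1)\gamma$, and set
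$$e_0=\mathsf E(s,0),\qquad e_*=\mathsf E\Big(1+\gamma,\frac{(\sigma+\gamma)\nu}{p}\Big),\qquad e_k=\mathsf E\Big(1+\gamma+\frac{2\sigma_k}{kp+2},\frac{k\nu\sigma_k}{kp+2}\Big).$$

The idea of the estimator is as follows. A kernel average of $\tilde Y$ over a slab of half-width $h$ around the boundary has bias of order $h^{1+\gamma}$ times the slope $a$. We subtract an estimate of the slope, computed in boxes of side $r$. Its noise enters multiplied by $h/r$, so the boxes can be so small that most of them are empty. Smoothness of $f$ allows us to weight such boxes correctly.

Let $e=\min(e_0,e_1,e_*)$, $\varepsilon=n^{-e}$ and $h_0=n^{-1+(2+\iota)e}$. Choose
$$w\asymp\varepsilon^{1/q},\qquad \rho\asymp\max(h_0,N^{-1/p}),\qquad r\asymp\max\{h_0,(h_0^2/N)^{1/(p+2)}\},\tag{2}$$
so that $1/w$, $w/\rho$ and $\rho/r$ are integers, with $w=1$ if $q=\infty$. This is possible because $h_0\le\varepsilon^{1/s}$ and $e/q\le1/p$. Set $h=c_0h_0$ for a small constant $c_0$, and let $\ell=\lceil\max(s,\gamma)\rceil$.

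Let $K$ be a bounded kernel on $[-1,1]$ with integral one, and put $K_h(y)=K(y/h)/h$. If $\gamma=0$, take $K$ uniform. If $\gamma>0$, take $K$ with vanishing moments of orders $1,\ldots,2\ell+1$.

Divide $[0,1]^m$ into patches of side $w$, and treat each patch separately. Let $v(u)$ list the monomials in the rescaled coordinates of the patch, of degree less than $q$, or at most one if $q=\infty$. Let $\Theta$ be the set of $\theta$ for which, on the patch, $\tau_\theta=\theta^Tv$ is bounded by $3/4$ and all its derivatives are bounded by a large constant. This set is convex and bounded. For large $n$ it contains the coefficient vector $\theta^*$ of the Taylor polynomial of $\tau$, and $|\tau-\tau_{\theta^*}|\le C\varepsilon$.

Given $\theta\in\Theta$, use the coordinates $(u,y)$, where $y=t-\tau_\theta(u)$. Divide the patch into cubes $Q$ of side $\rho$, and divide these into cubes $Q'$ of side $r$. For a cube $S$ of side $x$, let $\langle F\rangle_S$ be the average of $F$ over the box $S\times[x,2x]$. Let $\varphi_S$ be a basis of the polynomials of degree at most $\ell$ in $(u,y)$, orthonormal for this average. Define
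$$\Gamma_Q=\langle\varphi_Q\varphi_Q^Tf\rangle_Q,\qquad a_Q=\varphi_Q^T\Gamma_Q^{-1}\langle\varphi_Qf\Delta/y\rangle_Q,\qquad \lambda_Q=\varphi_Q^T\Gamma_Q^{-1}\langle\varphi_Q\rangle_Q .$$
The polynomials $a_Q$ and $\lambda_Q$ approximate $a$ and $1/f$. With $\Pi_{Q'}F=\varphi_{Q'}^T\langle\varphi_{Q'}F\rangle_{Q'}$, refine the slope over each $Q'\subset Q$ to
$$\bar a=a_Q+\Pi_{Q'}\{\lambda_Qf(\Delta/y-a_Q)\}.$$
The population estimating function is
$$M(\theta)=w^{-m}\sum_Q(\det\Gamma_Q)^2\int_Q\int v(u)K_h(y)(\Delta-y\bar a)f\,dy\,du.\tag{3}$$

The determinants clear the inverses. Hence $M(\theta)$ is a polynomial of bounded degree in integrals of the forms $\int Ff$ and $\int F\Delta f$, with known $F$. Each monomial contains exactly one integral of the second form.

To estimate $M(\theta)$ without bias, take one subsample of patients with Poisson size of mean $\delta n$, and a fixed number of independent covariate subsamples with Poisson sizes of mean $\delta N$. Replace the integrals by $(\delta N)^{-1}\sum F(Z_i)$ and $(\delta n)^{-1}\sum F(Z_i)\tilde Y_i$, using a different subsample for each factor of a monomial. Half of the trial supplies the patients, and all remaining records supply the covariates.

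Starting from $\theta_0=0$, iterate
$$\theta_j=\operatorname{proj}_\Theta\{\theta_{j-1}-\alpha\hat M_j(\theta_{j-1})\},\qquad j=1,\ldots,J=\lceil C_1\log n\rceil.\tag{4}$$
Here $\hat M_j$ uses fresh subsamples with $\delta=\delta_j=c_1\varrho^{J-j}$. The constants $\alpha,c_1,C_1$ and $\varrho<1$ are chosen in the proof. The estimated boundary on the patch is $\hat\tau=\tau_{\theta_J}$. If the data are exhausted, set $\hat\tau=0$.

**Theorem 3.1.** *Under (C1)–(C3),*
$$\sup E\int(\hat\tau-\tau)^2du\le Cn^{-2\min(e_0,e_1,e_*)},$$
*and the same bound holds for $\mathcal R_n$. If $q=\infty$, the estimated rule is linear.*

**Theorem 3.2.** *Under (C1)–(C3), $\mathcal R_n\ge cn^{-2e_0}$. Moreover, for every $k\ge1$ and $\eta>0$, we have $\mathcal R_n\ge n^{-2e_k-\eta}$ for all large $n$.*

The first lower bound uses only the uniform density. If $f$ is known, any number of records can be simulated, so Theorem 3.1 applies with $\nu$ as large as we wish. Thus $n^{-2e_0}$ is the minimax order for a known density. Our main result determines when it can be attained without that knowledge.

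**Theorem 3.3.** *Assume (C1)–(C3).*

*(i) $\mathcal R_n\asymp n^{-2e_0}$ if and only if*
$$(2s+1+s\iota)\,\nu+\frac{(p+2)\gamma}{s-1}\ge p.\tag{5}$$
*If (5) fails, then $\mathcal R_n\ge n^{-2e_0+\eta}$ for some $\eta>0$ and all large $n$.*

*(ii) If $e_1\le e_*$, then $\mathcal R_n=n^{-2\min(e_0,e_1)+o(1)}$. This holds in particular when $\nu\gamma(3+2\gamma)\ge2(s-1)$.*

*(iii) If $\gamma=0$, then $\mathcal R_n=n^{-2\min(e_0,e_*)+o(1)}$.*

One region is left open. When (5) fails, $\gamma>0$ and $e_*<e_1$, we prove only that the regret lies between $n^{-2\inf_ke_k-o(1)}$ and $Cn^{-2e_*}$. Also, the estimator uses $s$, $q$ and $\gamma$, and we make no claim about adaptation.

The next result shows that a single-index contrast removes the need for (5). It applies the design adaptivity of local polynomials (Fan, 1992).

**Proposition 3.4.** *Assume (C1)–(C3) with $q=\infty$, $\gamma=0$ and $\nu=1$, and suppose that $\Delta(z)=g\{t-\tau(u)\}$. For every fixed $p$, there is an estimator with $\hat\theta-\theta^*=O_P(n^{-s/(2s+1)})$, uniformly over this model.*

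For $s=2$ this is the rate stated by Xiong et al. (2017). We do not use their theorem, because the limiting Jacobian in its proof annihilates the index vector and so cannot be inverted.

## 4. Examples

For a linear boundary,
$$e_0=\frac{s}{2s+1},\qquad e_1=\frac{(1+\gamma)(p+2)+(s-1)(\nu+2)}{(3+2\gamma)(p+2)+4(s-1)} .$$
By Theorem 3.1 and Lemma 2.1, our results also apply to the mean squared error of the coefficients.

Take $s=2$ and $\nu=1$. The coefficients can be estimated at the rate $n^{-2/5}$ exactly when $\gamma\ge(p-5)/(p+2)$. Theorem 3.3 gives the exponent in every dimension when $\gamma=0$ or $\gamma\ge1/2$. Table 1 lists some values, all computed from the formulas. As an example from the open region, $p=10$ and $\gamma=0.1$ give exponent bounds of about $0.378$ and $0.382$.

**Table 1.** Linear boundary with $s=2$.

| $p$ | 5 | 6 | 10 | 20 | limit |
|---|---|---|---|---|---|
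| Least $\gamma$ giving $n^{-2/5}$ when $\nu=1$ | 0 | 1/8 | 5/12 | 15/22 | 1 |
| Least $\nu$ giving $n^{-2/5}$ when $\gamma=0$ | 1 | 6/5 | 2 | 4 | $\infty$ |
| Exponent when $\nu=1$, $\gamma=1/2$ | 2/5 | 2/5 | 2/5 | 9/23 | 3/8 |
| Exponent when $\nu=1$, $\gamma=0$ | 2/5 | 7/18 | 11/30 | 7/20 | 1/3 |

For curved boundaries, the results connect two classical rates in classification. If $q=s$, then (5) always holds and the regret has order $n^{-2s/(2s+p)}$, as in Audibert and Tsybakov (2007). If $\gamma=0$ and $s\downarrow1$, the regret exponent tends to $2q/(3q+p-1)$, as in Mammen and Tsybakov (1999).

## Appendix

Throughout, $n$ is sufficiently large.

### Proof of Theorem 3.1

Fix a patch and $\theta\in\Theta$. The change to the coordinates $(u,y)$ has unit Jacobian and bounded derivatives. Therefore $a$ and $f$ keep their smoothness on $|y|\le1/4$.

*Step 1: the population equation.* The constants in this step do not depend on $c_0$. Put $d=\tau-\tau_\theta$, so that $\Delta/y=a-da/y$. Both $a_Q$ and $\bar a$ are linear in $\Delta/y$. Write $a_{Q,1}$ and $\bar a_1$ for their values at the input $a$, and $\bar a_2$ for the value of $\bar a$ at the input $da/y$.

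The eigenvalues of $\Gamma_Q$ lie in $[1/4,1]$. The map $F\mapsto\varphi_Q^T\Gamma_Q^{-1}\langle\varphi_QfF\rangle_Q$ reproduces polynomials of degree at most $\ell$, and it is bounded in the sup norm on $Q\times[-2\rho,2\rho]$. Applying it to $a$ and to $1/f$ gives, on that set,
$$|a_{Q,1}-a|\le C\rho^\sigma,\qquad|\lambda_Qf-1|\le C\rho^\gamma .$$
The map $\Pi_{Q'}$ has the same two properties on $Q'\times[-2r,2r]$.

Fix $u\in Q'$, and let $P$ be the Taylor polynomial of $a$ at $(u,0)$ of degree $\lceil\sigma\rceil-1$. Since $\Pi_{Q'}$ reproduces $a_{Q,1}-P$,
$$\bar a_1-P=\Pi_{Q'}(a-P)+\Pi_{Q'}\{(\lambda_Qf-1)(a-a_{Q,1})\}.$$
At $(u,y)$ with $|y|\le h$, we therefore have
$$|a-P|\le Ch^\sigma,\qquad|\bar a_1-P|\le C(r^\sigma+\rho^{\sigma+\gamma}),\qquad|\bar a_2|\le C\|d\|_0/r .\tag{A1}$$
For every polynomial $F(y)$ of degree at most $\ell$,
$$\Big|\int K_h(y)\,yF(y)f(u,y)\,dy\Big|\le Ch^{1+\gamma}\sup_{|y|\le h}|F(y)|.\tag{A2}$$
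This is immediate if $\gamma=0$. Otherwise, subtract the Taylor polynomial of $f$ in $y$ and use the vanishing moments of $K$.

Now write
$$\Delta-y\bar a=-da+y(a-P)+y(P-\bar a_1)+y\bar a_2 .$$
By (A1) and (A2), the two middle terms contribute to (3) at most
$$C\{h^s+h^{1+\gamma}(r^\sigma+\rho^{\sigma+\gamma})\}\le C\varepsilon,$$
where we used (1), (2) and $e=\min(e_0,e_1,e_*)$. The last term contributes at most $C(h/r)\|d\|_0\le Cc_0\|d\|_0$.

The weight $(\det\Gamma_Q)^2\int K_haf\,dy$ lies between two positive constants. For $\gamma=0$ this holds because $K\ge0$, and for $\gamma>0$ because $af$ is Hölder continuous. Since $-d=(\theta-\theta^*)^Tv+O(\varepsilon)$,
$$M(\theta)=G(\theta)(\theta-\theta^*)+O(\varepsilon+c_0\|\theta-\theta^*\|),$$
where $G(\theta)$ is symmetric with eigenvalues in $[c,C]$. We fix $c_0$ and $\alpha$ so small that, for some $c_2\in(0,1)$,
$$\|\theta-\alpha M(\theta)-\theta^*\|\le(1-c_2)\|\theta-\theta^*\|+C\varepsilon\qquad(\theta\in\Theta).\tag{A3}$$

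*Step 2: the variance.* First compute with $\delta=1$. Let $F$ stand for any known bounded function, and let $S$ be a cube of side $x\in\{r,\rho\}$. Four kinds of estimates occur, with means and variances of at most the following orders.

| Estimate | Target | Mean | Variance |
|---|---|---|---|
| $X_S$ | $\int_S\int FK_h\Delta f$ | $x^m$ | $x^m/(nh)$ |
| $W_S$ | $\int_S\int FK_hyf$ | $hx^m$ | $hx^m/N$ |
| $b_S$ | $\langle Ff\Delta/y\rangle_S$ | $1/x$ | $1/(nx^{p+2})$ |
| $g_S$ | $\langle Ff\rangle_S$ | $1$ | $1/(Nx^p)$ |

The estimate of the summand for $Q$ in (3) has a bounded number of terms. Each is a product of a bounded number of factors of type $g_Q$ with one of
$$X_Q,\qquad b_QW_Q,\qquad\sum_{Q'\subset Q}b_{Q'}W_{Q'},\qquad b_Q\sum_{Q'\subset Q}g_{Q'}W_{Q'} .\tag{A4}$$
Factors in a product are independent. By Poisson sampling, so are quantities belonging to disjoint cubes.

Call a variable attached to $S$ *regular* if its mean is $O(x^m)$ and its variance is $O\{x^m/(nh)\}$. We show that every term is regular, using
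$$h\le r\le\rho,\qquad N\ge n,\qquad Nr^{p+2}\ge ch^2,\qquad N\rho^p\ge c .$$
The variable $X_Q$ is regular. So is $b_SW_S$, because its variance is at most
$$Cx^m\Big(\frac{h}{Nnx^{p+2}}+\frac{h^2}{nx^3}+\frac h{Nx^2}\Big)\le\frac{Cx^m}{nh}.$$
Summing over $Q'$ preserves regularity. This covers the first three expressions in (A4).

The sum in the fourth expression has mean $O(h\rho^m)$ and variance at most
$$C\rho^m\Big(\frac h{N^2r^p}+\frac{h^2}{Nr}+\frac hN\Big)\le\frac{C\rho^mr^2}{Nh}.$$
Also $Eb_Q^2\le CN/(n\rho^2)$. Their product has mean $O(\rho^m)$ and variance at most
$$C\rho^m\Big(\frac{r^2}{nh\rho^2}+\frac{h^2}{n\rho^3}\Big),$$
so it is regular. Finally, multiplication by an independent $g_Q$ preserves regularity, because $Eg_Q^2\le C$ and $\rho^{2m}/(N\rho^p)\le\rho^m/(nh)$.

Summing over the $(w/\rho)^m$ cubes gives a variance of at most $C/(nhw^m)\le C\varepsilon^2$. For general $\delta\le1$, each variance in the table is divided by $\delta$. If $k_0$ is the largest number of factors in a monomial, it follows that
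$$E\|\hat M(\theta)-M(\theta)\|^2\le C\delta^{-k_0}\varepsilon^2.\tag{A5}$$

*Step 3: the iteration.* Suppose first that the supply of data is unlimited. Projection onto $\Theta$ does not increase the distance to $\theta^*$. Unbiasedness, (A3) and (A5) give
$$E\|\theta_j-\theta^*\|^2\le(1-c_2)E\|\theta_{j-1}-\theta^*\|^2+C\delta_j^{-k_0}\varepsilon^2 .$$
Choose $\varrho<1$ with $\varrho^{k_0}>1-c_2$, and choose $C_1$ so that $(1-c_2)^J\le1/n$. Summing a geometric series gives $E\|\theta_J-\theta^*\|^2\le C\varepsilon^2$.

For small $c_1$, the expected numbers of records used are at most half of those available. The data are then exhausted with probability at most $Ce^{-cn}$, which is negligible because $\hat\tau$ is bounded. Integrating over the patches and applying Lemma 2.1 completes the proof. □

### Proof of Theorem 3.2

Take $Y=(2A-1)Y_0$, where $Y_0=\pm1$ and $E(Y_0\mid Z,A)=\Delta(Z)/2$. Let $\chi$ be a smooth even function, nonincreasing on $[0,\infty)$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. We repeatedly use the following elementary bound, valid for $0<b\le1$:
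$$|\partial^\beta F|\le Bb^{-|\beta|}\text{ for all }|\beta|\le\lceil x\rceil\quad\Longrightarrow\quad\|F\|_x\le CBb^{-x}.\tag{A6}$$

*Step 1: reduction to testing.* Let $0<e\le e_0$, and let $\varepsilon\le c'n^{-e}$ for a small constant $c'$. Divide $[0,1]^m$ into patches of side $w=1/\lfloor n^{e/q}\rfloor$. Let $\Phi_j$ be a rescaled smooth bump with values in $[0,1]$, supported in patch $j$ and equal to one on its central cube of side $w/2$. If $q=\infty$, there is one patch and we take $\Phi_1\equiv1$.

For a vector $\zeta$ of zeros and ones, and for $n^{-e/s}/2<H\le n^{-e/s}$, consider
$$\tau_\zeta=\varepsilon\sum_j\zeta_j\Phi_j,\qquad \Delta(z)=\{t-\tau_\zeta(u)\chi(t/H)\}\exp\{\Lambda(z)\}.\tag{A7}$$
Suppose that for each $\zeta$ we have a prior on distributions in the model with boundary $\tau_\zeta$. Suppose also that the resulting laws of the data are within $1/2$ in total variation whenever two vectors $\zeta$ differ in one coordinate.

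Consider a point with $\Phi_j(u)=1$ and $\varepsilon/3\le t\le2\varepsilon/3$. The optimal decision there is $1-\zeta_j$, and $|\Delta|f\ge c\varepsilon$. For uniform $\zeta$, every rule errs at that point with probability at least $1/4$. Such points fill a volume of at least $c\varepsilon$. By this version of Assouad's argument,
$$\mathcal R_n\ge c\varepsilon^2.\tag{A8}$$

For the first assertion, take $e=e_0$, $\varepsilon=c'n^{-e_0}$, $\Lambda=0$ and $f=1/2$. Conditions (C1)–(C3) hold for small $c'$ by (A6). The Kullback–Leibler divergence between neighbouring laws is at most $Cnw^mH\varepsilon^2\le Cc'^2$, so (A8) applies.

*Step 2: scales.* It remains to treat $k$ with $e_k<e_0$. Set
$$e=e_k,\quad\varepsilon=n^{-e-\eta},\quad h=n^{-1+(2+\iota)e},\quad r=(h^2n^{-k\nu})^{1/(kp+2)},\quad\mu=n^\nu r^p .$$
By (1) and the definitions,
$$h^{1+\gamma}r^{\sigma_k}=n^{-e},\qquad\mu^k(r/h)^2=1,\qquad nw^mh\varepsilon^2\le Cn^{-2\eta}.\tag{A9}$$
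Since $e<e_0$, we have $h^s<n^{-e}$, and so $r^{\sigma_k}>h^{\sigma-\gamma}$. This forces $\gamma<\sigma$ and $r>h$. Hence $\mu$ is a negative power of $n$, and $r<n^{-1/p}\le w$. Also $r^{\sigma_k}\ge n^{-1}$, so $\sigma_k\le p$.

Choose $H=2^{l_0}h$ with $l_0$ an integer, so that $l_0=O(\log n)$. For $0\le l\le l_0$, put $h_l=2^lh$ and $r_l=2^{-l/p}r$. Since $\sigma_k\le p$,
$$h_l^{1+\gamma}r_l^{\sigma_k}\ge n^{-e}.\tag{A10}$$
At $l=l_0$ this gives $r_{l_0}^{\sigma_k}\ge H^{\sigma-\gamma}$. Thus $r_l\ge H$ for every $l$.

*Step 3: densities and contrasts.* For $0\le l<l_0$, let $\chi_l(t)=\chi(t/h_{l+1})-\chi(t/h_l)$, so that
$$\chi(t/H)=\chi(t/h)+\sum_l\chi_l(t).\tag{A11}$$
Let $\psi_{l,x}(u)$, $x\in r_l\mathbb Z^m$, be a nonnegative smooth partition of unity at scale $r_l$, with $\psi_{l,x}$ supported in $|u-x|_\infty\le r_l$.

A *cell* is a triple $o=(j,l,x)$ with $\Phi_j\psi_{l,x}\not\equiv0$. Its *region* is the cube $|z-(x,0)|_\infty\le8r_l$. Its *core* is the set where $|u-x|_\infty\le r_l$ and $|t|\le4h_l$. Define
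$$F_o(z)=\Phi_j(u)\psi_{l,x}(u)\chi_l(t)\,h_l/t .$$
Let $B_o$ and $\tilde B_o$ be the products of $\chi$ over the coordinates of $\{z-(x,0)\}/(2r_l)$ and $\{z-(x,0)\}/(4r_l)$, respectively. Then:

- $|F_o|\le1$, and $F_o$ is supported in the core;
- $B_o=1$ on the core;
- $\tilde B_o=1$ on the support of $B_o$, and $\tilde B_o$ vanishes outside the region.

Each point belongs to a bounded number of regions at each level $l$. The number of cells is at most a fixed power of $n$.

Put
$$G_o=(\log n)^{-3}\big(h_l^\gamma F_o,\ r_l^\gamma\tilde B_o,\ldots,r_l^\gamma\tilde B_o^{k-1}\big)^T,\qquad A_l=r_l^\sigma(\log n)^{-3}.$$
For parameters $\omega_o\in\mathbb R^k$ and $\xi_o\in\mathbb R$, with all coordinates bounded by $\log n$ in absolute value, define
$$f_\omega=\mathcal Z(\omega)^{-1}\exp\Big(\sum_o\omega_o^TG_o\Big),\qquad\Lambda=\sum_oA_l\xi_oB_o,$$
where $\mathcal Z(\omega)$ is the normalising constant. The contrast is given by (A7).

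We check (C1)–(C3). By (A6), each level contributes $O(\log^{-2}n)$ to the $\|\cdot\|_\gamma$ norm of the exponent in $f_\omega$. Hence $\|f_\omega-1/2\|_\gamma=o(1)$. Condition (C2) also follows from (A6).

Let $\Lambda_l$ be the part of $\Lambda$ at level $l$. It is supported in $|t|\le4r_l$ and satisfies $|\partial^\beta\Lambda_l|\le Cr_l^{\sigma-|\beta|}\log^{-2}n$. In the expansion
$$t\{\exp(\Lambda)-1\}=\sum_lt\{\exp(\Lambda_l)-1\}\exp(\Lambda_0+\cdots+\Lambda_{l-1}),$$
the $l$th term has $\|\cdot\|_s$ norm $O(\log^{-2}n)$, by (A6) with $b=r_l$. By (A6) with $b=H$, the function $\tau_\zeta\chi(t/H)\exp(\Lambda)$ has norm $O(\varepsilon H^{-s})=o(1)$. Thus $\|\Delta-t\|_s=o(1)$. Finally, $\Delta/(t-\tau_\zeta)=1+o(1)$ uniformly, so (C1) holds.

*Step 4: the priors.* We construct priors under which, given the covariates, the slope shifts so as to hide the displacement of the boundary.

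For covariates $z_1,\ldots,z_N$, let $n_o$ be the number in the region of $o$, and put
$$S_o=\sum_iF_o(z_i),\qquad T_{o,b}=\sum_i\tilde B_o(z_i)^b,\qquad\Sigma_o=\sum_iG_o(z_i).$$
Let $\mathsf p_b$ be the polynomial that expresses the $b$th elementary symmetric function in terms of the first $b$ power sums, with $\mathsf p_0=1$. It has degree $b$. Define
$$P_o=\sum_{b=0}^{k-1}(-1)^b\mathsf p_b(T_{o,1}-1,\ldots,T_{o,b}-1),\qquad d_o=\frac{\varepsilon S_oP_o}{h_lA_l}.$$
If $z_i$ is in the core and $n_o\le k$, then
$$P_o=\prod_{i'\ne i}\{1-\tilde B_o(z_{i'})\}.\tag{A12}$$
The shift $d_o$ is a polynomial of degree at most $k$ in $\Sigma_o$. By (A10), its coefficients are bounded by
$$\frac{C\varepsilon(\log n)^{3k+3}}{h_l^{1+\gamma}r_l^{\sigma_k}}\le n^{-\eta/2}.\tag{A13}$$

Let $\phi$ denote the standard normal density in any dimension, and let $\mathrm{He}_\beta$ be the monic Hermite polynomials. Let $\mathcal H$ be the linear map that replaces each monomial $\Sigma^\beta$ by $\mathrm{He}_\beta(\omega)$. For every polynomial $P$,
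$$\int\phi(\omega)\exp(\omega^T\Sigma)\,\mathcal H[P](\omega)\,d\omega=\exp(\|\Sigma\|^2/2)P(\Sigma).\tag{A14}$$
For a large fixed integer $b_0$, put
$$W_o=\sum_{b=1}^{b_0}\mathrm{He}_b(\xi_o)\,\mathcal H[d_o^b](\omega_o)/b!\,.$$
This is a function of the parameters only. By (A13), $|W_o|\le1/2$ on the parameter box. Write $\zeta_o=\zeta_j$ for a cell $o=(j,l,x)$. The prior for $\zeta$ has density on the box proportional to
$$\mathcal Z(\omega)^N\prod_o\phi(\omega_o)\phi(\xi_o)(1+\zeta_oW_o).$$
The first factor cancels the normalising constants of $f_\omega$. The joint density of the parameters and the covariates is therefore proportional to
$$\prod_o\phi(\omega_o)\exp(\omega_o^T\Sigma_o)\phi(\xi_o)(1+\zeta_oW_o).\tag{A15}$$

Let $\mathcal E$ be the event that $n_o\le k_1$ for every cell. Since $f_\omega\le1$, a given cell violates this with probability at most $(C\mu)^{k_1+1}$. For a large fixed $k_1$, we thus have $P(\mathcal E)=1-o(1)$ under every prior. On $\mathcal E$, $\|\Sigma_o\|\le1$ and $|d_o|\le Cn^{-\eta/2}$.

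On $\mathcal E$, integrate (A15) over $\omega$. Extending each integral from the box to $\mathbb R^k$ causes a relative error smaller than any power of $n$. Apply (A14) and the expansion
$$\exp(\xi d-d^2/2)=\sum_{b=0}^{b_0}\mathrm{He}_b(\xi)d^b/b!+O\{(|d|\log n)^{b_0+1}\},$$
which holds for $|\xi|\le\log n$ and $|d|\le1/\log n$. For large $b_0$, the errors summed over all cells are $o(1)$. Hence the joint density of $\xi$ and the covariates is
$$C_\zeta\{1+o(1)\}\prod_o\exp(\|\Sigma_o\|^2/2)\,\phi(\xi_o-\zeta_od_o),\tag{A16}$$
uniformly in $\zeta$, in the covariates in $\mathcal E$, and in $\xi$ in the box. Integration shows that $C_\zeta/C_0=1+o(1)$ uniformly.

Consequently, up to $o(1)$ in total variation, the data can be generated as follows.

1. Draw the covariates from the density proportional to $I_{\mathcal E}\prod_o\exp(\|\Sigma_o\|^2/2)$.
2. Draw independent standard normal variables $\xi_o^0$, conditioned on $|\xi_o^0|\le\log n-1$.
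3. Set $\xi_o=\xi_o^0+\zeta_od_o$, and generate treatments and outcomes with the contrast (A7).

The first two stages do not depend on $\zeta$. Moreover, (A16) with $\zeta=0$, together with $f_\omega\le1$, shows that every subset of the covariates drawn in the first stage has joint density at most 2.

*Step 5: comparison of neighbouring laws.* Change $\zeta_j$ from zero to one, keeping the covariates and $\xi^0$ fixed, and call the two contrasts $\Delta$ and $\Delta'$. From now on, sums run over the cells of patch $j$. The function $\Lambda$ increases by $V=\sum_oV_o$, where $V_o=\varepsilon S_oP_oB_o/h_l$. By (A9), $|V|\le C\varepsilon/h=o(1)$. Put
$$D_o=tV_o-\varepsilon\Phi_j\psi_{l,x}\chi_l .$$
By (A7) and (A11),
$$(\Delta'-\Delta)\exp(-\Lambda)=\sum_oD_o-\varepsilon\Phi_j\chi(t/h)+O(|t|V^2+\varepsilon|V|).$$
Since $|tV|\le\sum_o|D_o|+\varepsilon$, it follows that
$$|\Delta'-\Delta|\le C\varepsilon\Phi_j\chi(t/h)+C\sum_o(|D_o|+\varepsilon|V_o|).\tag{A17}$$

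We evaluate the summands at the observed covariates. If the core is empty, they vanish. If it is occupied, there are three cases.

- If $n_o=1$, then $P_o=1$. At the single point, $D_o=0$ and $|V_o|\le\varepsilon/h_l$.
- If $2\le n_o\le k$, then (A12) shows that $V_o\equiv0$ unless the support of $B_o$ contains only the core point. In either event, $D_o$ and $V_o$ vanish at points outside the core. At points inside it, $|D_o|\le\varepsilon$ and $|V_o|\le\varepsilon/h_l$.
- If $k<n_o\le k_1$, then $|D_o|+\varepsilon|V_o|\le C\varepsilon r_l/h_l$ throughout the region.

At level $l$ there are $O\{(w/r_l)^m\}$ cells. Each core has volume $O(h_lr_l^m)$, and each region has volume $O(r_l^p)$. Put $\mu_l=n^\nu r_l^p=2^{-l}\mu$. Union bounds show that the expected numbers of pairs of a trial patient and a cell are at most:

- $Cnw^mh_l$, for the patient in the core;
- $Cnw^mh_l\mu_l$, for the patient in the core and $n_o\ge2$;
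- $Cnw^mh_l\mu_l^k$, for the patient in the region, the core occupied and $n_o>k$.

In the last count, the core point may be the patient or another record. Both cases have the same order, because $nr_l^p\cdot Nh_lr_l^m=nh_lr_l^m\cdot Nr_l^p$.

Each point lies in $O(\log n)$ regions. Therefore (A17) and the Cauchy–Schwarz inequality give
$$E\sum_{i\le n}(\Delta'-\Delta)^2(Z_i)\le Cnw^m\varepsilon^2\log n\Big[h+\sum_lh_l\Big\{\frac{\varepsilon^2}{h_l^2}+\mu_l+\mu_l^k\frac{r_l^2}{h_l^2}\Big\}\Big].$$
Each term of the sum over $l$ is at most $3h$, because $\varepsilon\le h$, $h_l\mu_l=h\mu$ and $\mu^kr^2=h^2$. By (A9), the right side is $O(n^{-2\eta}\log^2n)=o(1)$.

The conditional means of $Y_0$ stay away from $\pm1$. The conditional Kullback–Leibler divergence is thus at most $C\sum_{i\le n}(\Delta'-\Delta)^2(Z_i)$. By convexity and Pinsker's inequality, neighbouring laws of the data are within $o(1)$ in total variation. Now (A8) gives $\mathcal R_n\ge cn^{-2e_k-2\eta}$. As $\eta>0$ is arbitrary, the theorem follows. □

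### Proof of Theorem 3.3

For (i), use (1) at $e=e_0$. Then $n^{-e_0}=h_0^s$ and $n^\nu=h_0^{-x}$, where $x=(2s+1+s\iota)\nu>2$. It follows that
$$e_1\ge e_0\iff\frac\gamma\sigma\ge\frac{p-x}{p+2},\qquad e_*\ge e_0\iff\frac\gamma\sigma\ge\frac{p-x}{p+x}.$$
The first condition is (5). It implies the second, since $x>2$ and $\gamma\ge0$. So if (5) holds, Theorems 3.1 and 3.2 give $\mathcal R_n\asymp n^{-2e_0}$. If (5) fails, then $e_1<e_0$, and we apply Theorem 3.2 with $k=1$.

For (ii), the two theorems give matching exponents when $e_1\le e_*$. To check the sufficient condition, put $b=1-(2+\iota)e_1$. The definition of $\mathsf E$ gives $b\le1/(3+2\gamma)$. By (1), $e_1\le e_*$ is equivalent to
$$\frac{\sigma(\nu+2b)}{p+2}\le\frac{(\sigma+\gamma)\nu}{p}.$$
This holds if $2\sigma b\le\gamma\nu$, and hence under the stated condition.

For (iii), $e_k\to e_*$ as $k\to\infty$ when $\gamma=0$, which gives the lower bound. Since $(h_0^2n^{-\nu})^{1/(p+2)}\le\max(h_0,n^{-\nu/p})$, relation (1) shows that $e_1\ge\min(e_0,e_*)$. Theorem 3.1 then gives the upper bound. □

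### Proof of Proposition 3.4

Apply Theorem 3.1 to half of the trial. Here $\min(e_0,e_1,e_*)>1/3$, so the resulting pilot $\theta$ satisfies $\theta-\theta^*=O_P(n^{-1/3})$. Put $h=n^{-1/(2s+1)}$, $y=t-\theta^Tv$ and $d=(\theta^*-\theta)^Tv$.

In the other half of the trial, take the patients with $|y|\le h$ and regress $\tilde Y$ on $v(u)(y/h)^j$, $0\le j\le\ell$. There are of order $nh$ such patients. By (C3), their normalised Gram matrix has eigenvalues bounded away from zero with probability tending to one.

Let $g_j$ be the Taylor coefficients of $g$ at zero, so that $g_1\ge\kappa$. Since $\|d\|_0=o_P(h)$ and $\|d\|_0^2=o_P(h^s)$,
$$g(y-d)=\sum_{1\le j<s}g_j(y^j-jy^{j-1}d)+O_P(h^s)$$
uniformly on the slab. The sum lies in the span of the regressors. Its coefficients are therefore estimated with error $O_P\{h^s+(nh)^{-1/2}\}=O_P(h^s)$.

The fitted coefficient vector of $v$ is thus $\hat b=g_1(\theta-\theta^*)+O_P(h^s)$. The fitted coefficient of $y$ is $\hat g=g_1+O_P(h^{s-1}+n^{-1/3})$. Hence $\hat\theta=\theta-\hat b/\hat g$ satisfies $\hat\theta-\theta^*=O_P(h^s)$, and all bounds are uniform over the model. □
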